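\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}

\newcommand{\ve}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\csch}{\operatorname{csch}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A ladder of coexisting rhythms near the mean-field Hopf point of two resonant theta populations with slow synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When synapses are slow, a spiking network is usually replaced by its mean field, and a Hopf bifurcation of the mean field is read as the birth of one slow rhythm. We ask how many rhythms the spiking network itself has. We consider the excitatory-inhibitory theta network of Park and Ermentrout (2018), with $N\ge2$ neurons per population and synaptic time constants of order $1/\ve$. We assume that the populations have the same equilibrium firing rate, that the mean field is within $O(\ve)$ of a Hopf point, and that two explicit constants are nonzero. We derive, with error bounds, an equation for the amplitude of slow oscillations of size $\sqrt\ve$. It contains an interference term that the mean field lacks. For a nonempty open set of rescaled distances to the Hopf point, and almost every choice of initial phases, we prove that as $\ve\to0$ there are of order $\ve^{-1/2}$ distinct levels at which the amplitude can be trapped for all time. We find the constant in this count. The Hopf bifurcation may be supercritical or subcritical. The same results hold for the six-dimensional exact neural mass model with Lorentzian heterogeneity of order $\ve$, if the inhibitory heterogeneity is positive and below an explicit threshold.
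\end{abstract}

\section{Lead Paragraph}
Firing rate equations are most trusted when synapses are slow, because individual spikes then appear to average out. One might expect the rate equations and the spiking network to have the same number of stable rhythms once the synapses are slow enough. The present study shows that this can fail by an unbounded amount. If an excitatory and an inhibitory population fire at the same rate at equilibrium, a slow oscillation makes their rates cross twice per cycle. Each crossing briefly aligns the excitatory spikes, and the trace of one crossing interferes with the next. Close to the onset of the oscillation, this interference can lock the amplitude to a ladder of discrete values, and the number of rungs grows as the synapses become slower. We prove this for theta neurons, in finite homogeneous networks and in the standard model of an infinite, weakly heterogeneous network.

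\section{Introduction}
Averaging reduces a network with slow synapses to rate equations \cite{ermentrout1994}. Near an equilibrium of these equations, the small ripples left by the spikes act as weak coupling between the neurons \cite{rubin}. Park and Ermentrout \cite{park} extend this description to two populations whose mean field oscillates after a Hopf bifurcation. In their reduction the mean field drives the spike phases and receives nothing back. We ask what the return path does to the Hopf bifurcation: does the single small cycle of the mean field correspond to a single rhythm of the network?

We use the theta network of \cite{park}. If $V$ is the tangent of half the theta variable, it reads
\begin{equation}\label{eq:model}
\frac{dV^k_j}{dt}=\pi\left[(V_j^k)^2+I^k(s)+i\ve\Delta^k\right],\qquad
\mu^k\frac{ds^k}{dt}=\ve\left[-s^k+\nu^k\right],
\end{equation}
where $k=x$ (excitatory) or $k=y$ (inhibitory), $j=1,\dots,N$, and $I^k(s)=a^k+b^ks^x-c^ks^y$ with $b^k,c^k,\mu^k>0$. We treat two cases together.
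\begin{itemize}
\item In the \emph{finite network}, $N\ge2$, $\Delta^k=0$ and $V_j^k\in\mathbb R\cup\{\infty\}$. A neuron spikes when $V_j^k=\infty$, at times $t^k_{j,n}$, and $\nu^k=N^{-1}\sum_{j,n}\delta(t-t^k_{j,n})$.
\item In the \emph{mass model}, there is one complex variable $V^k$ per population, and $\nu^k=\im V^k>0$. These six real equations are the exact reduction of an infinite network whose inputs have Lorentzian distributions of half-width $\ve\Delta^k$ \cite{ott,luke,montbrio}.
\end{itemize}
Let primes denote derivatives in the slow time $\tau=\ve t$. The mean field in both cases is
\begin{equation}\label{eq:mf}
Mu'=-u+\omega(u),\qquad \omega^k(u)=\sqrt{I^k(u)},\qquad M=\operatorname{diag}(\mu^x,\mu^y).
\end{equation}
The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] Equation \eqref{eq:mf} has an equilibrium $u^*=(s^*,s^*)$ with $s^*>0$. As in \cite{park}, the two populations then have equal rates at equilibrium.
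\item[(A2)] At $\mu^y=\mu_H$ its eigenvalues are $\pm i\Omega$ with $\Omega>0$. We fix $\sigma\in\mathbb R$ and choose $\mu^y=\mu_H+O(\ve)$ so that their real part is $\ve\sigma$.
\item[(A3)] The constants $\gamma_1$ and $\kappa$ of Section \ref{s:normal} are nonzero. Appendix \ref{a:const} writes both conditions explicitly. They hold for the Hopf example of \cite{park}.
\item[(A4)] In the mass model, $\Delta^x\ge0$ and $0<\Delta^y<c^y/(4\pi\mu_H)$.
\end{itemize}

A nondegenerate Hopf bifurcation gives the mean field at most one small cycle, of amplitude $O(\sqrt\ve)$. We show that System \eqref{eq:model} has, as $\ve\to0$,
\[
\frac{|\cS\cap K|+o(1)}{\pi\sqrt\ve}
\]
stable amplitude levels in a range $\sqrt\ve K$, where $K\subset(0,\infty)$ is a compact interval and $\cS$ is an explicit open set (Theorems \ref{t:ladder} and \ref{t:count}). Levels are counted at the resolution $\pi\ve$, which is their spacing. The result holds for each fixed $N\ge2$, or for the mass model, and for almost every fixed choice of initial phases. The set $\cS$ is nonempty for an open set of $\sigma$. In particular it is nonempty for all large $|\sigma|$ on the side where the mean field has its cycle, apart from a discrete set of values, whether that cycle is stable or not.

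The derivation has three steps. We first remove the spikes by a change of variables, keeping the term through which the phases drive the synapses. We then show that the inhibitory population becomes coherent and the excitatory population incoherent, so that the latter responds to the former like a damped linear resonator swept through resonance. Finally, we compute the effect of this response on the slow amplitude. The interference mechanism is the one that Marquardt, Harris and Girvin \cite{marquardt} found in optical cavities with a moving mirror.

\section{Derivation of the Amplitude Equation}
We write $h=\ve^{1/4}$, $L=\log(1/\ve)$ and $T=2\pi/\Omega$. Dropping the index $j$ denotes the mean over a population. Constants may depend on the parameters, on $N$, and on the compact sets named in each statement, but never on $\ve$ or on time.

\subsection{Removal of the Spikes}
Define phases $Z_j^k$ and ripple-free synaptic variables $u^k$ by
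\begin{equation}\label{eq:coords}
Z_j^k=\frac{V_j^k-i\omega^k(u)}{V_j^k+i\omega^k(u)},\qquad
s^k=u^k+\frac{\ve}{\mu^k}f^k,\qquad f_j^k=-\frac1\pi\arg(1-Z_j^k).
\end{equation}
In the finite network $|Z_j^k|=1$, and $f_j^k$ is the sawtooth used in \cite{park}. In the mass model $|Z^k|<1$. Set
\[
A(u)=D\omega(u)M^{-1},\qquad H^k=\sum_{l=x,y}A_{kl}(u)Z^l,\qquad Q=\im\big(Z^y\overline{Z^x}\big).
\]

\begin{lemma}\label{l:nf}
Let $u$ lie in a small fixed neighborhood of $u^*$, and in the mass model let $Z^x,Z^y$ lie in a compact subset of the open unit disc. After adding Lipschitz functions of $(u,Z)$, of size $O(\ve^2)$ to $u$ and of size $O(\ve)$ to $Z_j^k$, solutions satisfy almost everywhere
\begin{align}
Mu'&=-u+\omega(u)+\frac{\ve Q}{2\pi}\begin{pmatrix}-A_{xy}(u)\\A_{yx}(u)\end{pmatrix}+O(\ve^2),\label{eq:nfu}\\
(Z_j^k)'&=\left(\frac{2\pi i\omega^k(u)}{\ve}-\frac{\pi\Delta^k}{\omega^k(u)}\right)Z_j^k+\frac12\left((Z_j^k)^2\overline{H^k}-H^k\right)+O(\ve).\label{eq:nfZ}
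\end{align}
\end{lemma}

The calculation is in Appendix \ref{a:nf}. We use the corrected variables from now on. The term $Q$ is the return path from the phases to the mean field.

\subsection{Normal Form and Rotating Frames}\label{s:normal}
At the Hopf point write
\[
A(u^*)=\begin{pmatrix}p&-q\\r&-m\end{pmatrix}
=\frac1{2s^*}\begin{pmatrix}b^x/\mu^x&-c^x/\mu_H\\b^y/\mu^x&-c^y/\mu_H\end{pmatrix},\qquad J=A(u^*)-M^{-1},
\]
so that $J^2=-\Omega^2$. Define
\[
\Lambda=(-1,1)\,A(u^*)\left(J^{-1}-i/\Omega\right),\qquad \gamma=\gamma_1+i\gamma_2=\Lambda\,(q,r)^{\mathsf T}.
\]
Then $\Lambda J=i\Omega\Lambda$, and $\Lambda\neq0$ by (A3). By the Hopf normal form \cite[Section 3.5]{kuznetsov}, there is a complex coordinate $\xi(u)$, smooth in $\mu^y$, in which Equation \eqref{eq:mf} becomes
\[
\xi'=(\ve\sigma+i\Omega_\ve)\xi-(\ell+i\ell_2)|\xi|^2\xi+O(\ve|\xi|^3+|\xi|^4),\qquad \Omega_\ve=\Omega+O(\ve).
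\]
The bifurcation is supercritical if $\ell>0$ and subcritical if $\ell<0$. We choose the linear part of $\xi$ at $\mu^y=\mu_H$ to be $2\pi\Lambda M(u-u^*)$. The difference of the firing rates then has the expansion
\begin{equation}\label{eq:gap}
2\pi(\omega^y-\omega^x)=-\Omega\im\xi+\kappa|\xi|^2+\re(\kappa_2\xi^2)+O(\ve|\xi|+|\xi|^3),
\end{equation}
which defines $\kappa\in\mathbb R$ and $\kappa_2\in\mathbb C$. We measure the amplitude on two scales,
\[
z=\xi(u)/\ve,\qquad R=|z|,\qquad \rho=\sqrt\ve R,
\]
and study solutions while $\rho$ stays in a compact interval $K\subset(0,\infty)$. Thus $R$ is of order $h^{-2}$ and $u-u^*=O(h^2)$.

Let $\Theta^k=(2\pi/\ve)\int_0^\tau\omega^k(u)\,d\tau$, and put
\[
X_j=e^{-i\Theta^x}Z_j^x,\qquad Y_j=e^{-i\Theta^y}Z_j^y,\qquad \Phi=\Theta^y-\Theta^x,\qquad d^k=\pi\Delta^k/s^*.
\]
Then $Q=\im(e^{i\Phi}Y\bar X)$, and Equations \eqref{eq:nfu}--\eqref{eq:gap} give
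\begin{align}
X_j'&=\tfrac p2(X_j^2\bar X-X)-d^xX_j+\tfrac q2\big(e^{i\Phi}Y-e^{-i\Phi}\bar YX_j^2\big)+O(h^2),\label{eq:X}\\
Y_j'&=\tfrac m2(Y-Y_j^2\bar Y)-d^yY_j-\tfrac r2\big(e^{-i\Phi}X-e^{i\Phi}\bar XY_j^2\big)+O(h^2),\label{eq:Y}\\
\Phi'&=-\Omega\im z+\ve\kappa|z|^2+\ve\re(\kappa_2z^2)+O(h^2),\label{eq:Phi}\\
z'&=i\Omega z+\gamma Q+O(h^2),\label{eq:z}\\
R'&=h^2(\sigma\rho-\ell\rho^3)+\re(\gamma\bar z/R)\,Q+O(h^2|Q|+h^4).\label{eq:R}
\end{align}

\subsection{The Isolated Populations}
Without the cross terms and errors, Equations \eqref{eq:X} and \eqref{eq:Y} become
\begin{equation}\label{eq:iso}
X_j'=\tfrac p2(X_j^2\bar X-X)-d^xX_j,\qquad Y_j'=\tfrac m2(Y-Y_j^2\bar Y)-d^yY_j.
\end{equation}
In the finite network these are a repulsive and an attractive Kuramoto model. Let $X^{(2)}$ be the mean of the $X_j^2$, and set
\[
\eta=(1-2d^y/m)^{1/2},\qquad \cD=|X|+\max_j|Y_j-Y|+\big||Y|-\eta\big|.
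\]
We have $\eta=1$ in the finite network, and $0<\eta<1$ in the mass model by (A4).

The \emph{initial phases} of a solution are the numbers $(V_j^k-is^*)/(V_j^k+is^*)$ at time zero. They differ from $X_j(0),Y_j(0)$ by $O(h^2)$. We call them \emph{admissible} if the excitatory phases are distinct and $\cD\to0$ along the solution of System \eqref{eq:iso} that starts from them. For that solution we put
\[
\zeta=\lim_{\tau\to\infty}|X^{(2)}|.
\]

Two configurations lie on the same \emph{leaf} if their excitatory parts differ by a M\"obius automorphism of the disc. The excitatory neurons all solve one Riccati equation, in System \eqref{eq:model} as well as in System \eqref{eq:iso}, so both systems preserve leaves \cite{watanabe,marvel,laing}. The corrected variables therefore stay within $O(\ve)$ of the initial leaf, uniformly in time.

\begin{lemma}\label{l:iso}
The admissible phases form an open set of full measure. On it, $\zeta$ exists, is continuous, and depends only on the leaf. Let $\cL$ be the union of the leaves through a compact admissible set. For some $d_0>0$, solutions of System \eqref{eq:iso} that start in $\cL\cap\{\cD\le d_0\}$ have speed $O(\cD)$ and satisfy
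\[
\cD(\tau)\le Ce^{-c\tau}\cD(0),\qquad \big||X^{(2)}(0)|-\zeta\big|\le C\cD(0).
\]
Moreover $\zeta=1$ for $N=2$, $\zeta<1$ for $N\ge3$, and $\zeta=0$ for $N=3$ and in the mass model.
\end{lemma}

\begin{proof}
In the mass model, $X'=-[\tfrac p2(1-|X|^2)+d^x]X$ and $Y'=\tfrac m2(\eta^2-|Y|^2)Y$. The claims follow, and admissibility means $Y\ne0$.

For the finite network these facts are essentially in \cite{watanabe}. The flow is gradient descent for $|X|^2$ and gradient ascent for $|Y|^2$. A critical point with nonzero mean consists of at most two antipodal clusters. If $X\ne0$, splitting the larger cluster lowers $|X|^2$ at second order. If $|Y|<1$, moving one point of the smaller cluster (any point, if $Y=0$) raises $|Y|^2$ at second order. These critical points are linearly unstable, so they attract a null set.

The bound on the speed is immediate. Inhibitory synchrony is exponentially stable modulo rotation, with eigenvalue $-m$. For the excitatory population,
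\[
(|X|^2)'=-p\left(|X|^2-\re(X^{(2)}\bar X^2)\right).
\]
If $N=2$, then $\re(X^{(2)}\bar X^2)=|X|^2(2|X|^2-1)\le0$ for small $|X|$. If $N\ge3$, a divergent sequence of M\"obius maps merges at least $N-1$ of the points, which forces $\liminf|X|\ge1/3$. Hence $\cL\cap\{|X|\le1/4\}$ is compact. On this set the points are distinct, so $|X^{(2)}|\le1-c$. In both cases $|X|$ decays exponentially, and the configuration converges after moving a distance $O(\cD(0))$. Openness and the continuity of $\zeta$ follow.

Finally, a leaf contains only one excitatory configuration with $X=0$, up to rotation (compare \cite{douady}). Indeed, up to rotations, any other M\"obius map is $Z\mapsto(Z-v)/(1-vZ)$ with $0<v<1$, and this lowers the real part of every point of the circle except the fixed points $\pm1$. That configuration is an antipodal pair for $N=2$ and an equilateral triangle for $N=3$.
\end{proof}

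\subsection{Passage Through Resonance}
The relative phase $\Phi$ turns rapidly except at the two moments in each slow cycle when the firing rates cross. We use the following form of the method of stationary phase, proved in Appendix \ref{a:osc}. Norms are supremum norms.

\begin{lemma}\label{l:sp}
Let $\sqrt\ve R\in K$, and let $F$ be Lipschitz on an interval $I$ of length at most $T$. Then
\begin{equation}\label{eq:vdc}
\left|\int_Ie^{\pm iR\cos\Omega\tau}F\,d\tau\right|\le C\left(h\|F\|+h^2L\|F'\|\right).
\end{equation}
If $I$ has length $T/4$ and one endpoint at $jT/2$, $j\in\mathbb Z$, then
\begin{equation}\label{eq:sp}
\int_Ie^{iR\cos\Omega\tau}F\,d\tau=\tfrac12S_jF(jT/2)+O\big(h^2L(\|F\|+\|F'\|)\big),
\end{equation}
where $S_j=\sqrt{T/(R\Omega)}\,e^{i(-1)^j(R-\pi/4)}$.
\end{lemma}

The first consequence is that the populations relax as if they were isolated.

\begin{lemma}\label{l:relax}
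Let the initial phases lie in a compact admissible set $\cP$. As long as $\rho\in K$,
\[
\cD(\tau)\le C(e^{-c\tau}+h).
\]
On each time interval of fixed length, $R$ changes by $O(h)$, and $(X_j,Y_j)$ stays within $O(h)$ of a solution of System \eqref{eq:iso} on the initial leaf.
\end{lemma}

\begin{proof}
On an interval of fixed length, Equation \eqref{eq:z} gives $z=R_0e^{i\Omega\tau}+O(1)$ after a shift of time. By Equation \eqref{eq:Phi}, $\Phi-R_0\cos\Omega\tau$ has a bounded derivative. So do $X_j$, $Y_j$ and $z/R$. By Equation \eqref{eq:vdc}, the cross terms in Equations \eqref{eq:X} and \eqref{eq:Y}, and the term $\re(\gamma\bar z/R)Q$, have integrals $O(h)$ over every subinterval. This bounds the change in $R$. Gronwall's inequality gives the comparison with System \eqref{eq:iso}, which we start from a point of the leaf at distance $O(\ve)$.

By Lemma \ref{l:iso}, there is a time $\tau_1$ in which the isolated flow takes $\cP$ into $\{\cD\le d_0/2\}$ and halves $\cD$ on $\cL\cap\{\cD\le d_0\}$. Restart the comparison at each multiple of $\tau_1$. For small $\ve$ we get $\cD(\tau_1)\le d_0$ and $\cD((n+1)\tau_1)\le\frac12\cD(n\tau_1)+Ch$ for $n\ge1$, which gives the bound. In the mass model the comparison solutions stay in a fixed compact subset of the disc. By continuity, the hypothesis of Lemma \ref{l:nf} then holds throughout with a slightly larger compact set.
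\end{proof}

The second consequence is a formula for a damped resonator swept through resonance, also proved in Appendix \ref{a:osc}. An asymptotic formula of the same form as Equation \eqref{eq:Wcos} appears as Equation (12) of \cite{marquardt}. We need a version with a perturbed phase and an error bound.

\begin{lemma}\label{l:response}
Let $\Phi_0=R\cos\Omega\tau+\psi(\tau)$, where $\sqrt\ve R\in K$, $|\psi'|\le C$ and $\psi(\tau+T/2)=\psi(\tau)+\delta T/2$. For $\lambda$ in a compact subset of $(0,\infty)$, put
\[
U(\tau)=\int_{-\infty}^\tau e^{-\lambda(\tau-v)}e^{i\Phi_0(v)}dv,\qquad W=e^{-i\Phi_0}U.
\]
Then $U=O(h)$, $W$ has period $T$, and
\begin{align}
\frac1T\int_0^TW\sin\Omega\tau\,d\tau&=\frac{i}{R\Omega}+O(h^3),\label{eq:Wsin}\\
\frac1T\int_0^TW\cos\Omega\tau\,d\tau&=\frac{i\cos2R}{R\Omega}\csch\frac{\pi(\lambda+i\delta)}{\Omega}+O(h^3L).\label{eq:Wcos}
\end{align}
\end{lemma}

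\subsection{The Amplitude Equation}
Let $\alpha_\pm=(1\pm\zeta)/2$ and $\lambda_\pm=p\alpha_\pm+d^x$. When $N=2$ we have $\alpha_-=0$, and terms carrying the factor $\alpha_-$ are omitted. Define
\begin{align*}
\cA(\rho)&=\sigma\rho-\ell\rho^3-\frac{q\eta^2\gamma_2}{2\Omega\rho},\\
\cB(\rho)&=\frac{q\eta^2\gamma_1}{2\Omega\rho}\sum_\pm\alpha_\pm\re\csch\frac{\pi(\lambda_\pm+i\kappa\rho^2)}{\Omega},\\
\Psi(R)&=\cA(\sqrt\ve R)-\cB(\sqrt\ve R)\cos2R,
\end{align*}
and let $\cE=\{\rho>0:2\kappa\rho^2/\Omega\in\mathbb Z\}$. The set $\cE$ is discrete by (A3). The next statement says that, on average, $R'=\sqrt\ve\,\Psi(R)$. The mean field keeps only the first two terms of $\cA$.

\begin{proposition}\label{p:amp}
Let the initial phases lie in a compact admissible set, and let $\beta>0$. Suppose that $\rho\in K$ on $[0,\tau_0]$, where $\tau_0\ge C_0L$ for a large constant $C_0$, and that $\rho(\tau_0)$ is at distance at least $\beta$ from $\cE$. For each integer $n\ge1$ and all small $\ve$,
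\begin{equation}\label{eq:amp}
\left|R(\tau_0+nT)-R(\tau_0)-nT\sqrt\ve\,\Psi(R(\tau_0))\right|\le C_\beta\sqrt\ve+C_n\ve^{3/4}L,
\end{equation}
where $C_\beta$ does not depend on $n$.
\end{proposition}

\begin{proof}
We work on $[\tau_0,\tau_0+nT]$, where $\rho$ remains in a slightly larger interval than $K$. Write $R_0,\rho_0$ for the amplitudes at $\tau_0$, and $O_n$ for bounds that may depend on $n$. Lemma \ref{l:relax} gives $\cD=O(h)$, and hence $Q=O(h)$.

\emph{Step 1: freezing the slow quantities.} By Lemmas \ref{l:iso} and \ref{l:relax}, the $X_j$ and $Y_j$ move by $O_n(h)$. Multiplying all $X_j$ and $e^{i\Phi}$ by one constant of modulus one leaves the equations unchanged, so we may assume $X^{(2)}=\zeta+O_n(h)$. After a shift of time, Equation \eqref{eq:z} gives $z=R_0e^{i\Omega\tau}+O_n(h)$. Equation \eqref{eq:Phi} then gives $\Phi'=\Phi_0'+O_n(h)$, where
\[
\Phi_0=R_0\cos\Omega\tau+\psi,\qquad \psi'=\rho_0^2\left(\kappa+\re(\kappa_2e^{2i\Omega\tau})\right).
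\]
This phase satisfies the hypotheses of Lemma \ref{l:response} with $\delta=\kappa\rho_0^2$. We also have $|Y|=\eta+O(h)$, and $Y'=O(h)$ by Equation \eqref{eq:Y}. For a suitable additive constant in $\psi$,
\[
e^{i\Phi}Y=e^{i\Phi_0}(\eta+G),\qquad G,G'=O_n(h).
\]
With $\varphi=\gamma_1\cos\Omega\tau+\gamma_2\sin\Omega\tau$, Equation \eqref{eq:R} becomes
\begin{equation}\label{eq:R2}
R'=h^2(\sigma\rho_0-\ell\rho_0^3)+\varphi\,\im\left(e^{i\Phi_0}(\eta+G)\bar X\right)+O_n(h^3).
\end{equation}

\emph{Step 2: the excitatory response.} The mean of Equation \eqref{eq:X} is
\[
X'=-\tfrac p2(X-\zeta\bar X)-d^xX+\tfrac{q\eta}2\left(e^{i\Phi_0}-\zeta e^{-i\Phi_0}\right)+e^{i\Phi_0}F_1+e^{-i\Phi_0}F_2+O_n(h^2),
\]
where $F_1=qG/2$ and $F_2=-q[(\eta+\bar G)X^{(2)}-\eta\zeta]/2$. Both are $O_n(h)$ and have derivatives $O_n(1)$. Without the last three terms, $\re X$ decays at rate $\lambda_-$ and is forced by $q\eta\alpha_-\cos\Phi_0$, while $\im X$ decays at rate $\lambda_+$ and is forced by $q\eta\alpha_+\sin\Phi_0$. Let $U_\pm,W_\pm$ be the functions of Lemma \ref{l:response} for $\lambda=\lambda_\pm$. Variation of constants gives
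\begin{equation}\label{eq:split}
X=q\eta\left(\alpha_-\re U_-+i\alpha_+\im U_+\right)+X_0+E.
\end{equation}
The homogeneous solution $X_0$ satisfies $|X_0|+|X_0'|\le Che^{-c(\tau-\tau_0)}$, with constants independent of $n$. The function $E$ is the response to the last three terms. Equation \eqref{eq:vdc} gives $E=O_n(h^2L)$, and the differential equation for $E$ gives $E'=O_n(h)$.

For $N=2$ the rate $\lambda_-$ vanishes, and we use variation of constants only for $\im X$. In this case the two $X_j$ are $\pm1+O_n(h)$ and have modulus $1+O(\ve)$. Hence $\re X=O_n(h^2)$. The equation above gives $\re X'=O_n(h)$, so we may include $\re X$ in $E$.

\emph{Step 3: integration.} Insert Equation \eqref{eq:split} into Equation \eqref{eq:R2} and integrate. The functions $G\bar X$ and $E$ are $O_n(h^2L)$ with derivatives $O_n(h)$, so by Equation \eqref{eq:vdc} they contribute $O_n(h^3L)$. Applying Equation \eqref{eq:vdc} on each period and summing a geometric series shows that $X_0$ contributes $O(h^2)$, uniformly in $n$. The remaining part of the feedback term is
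\begin{equation}\label{eq:main}
\frac{q\eta^2}2\sum_\pm\alpha_\pm\,\varphi\left[-\im W_\pm\mp\im(e^{i\Phi_0}U_\pm)\right].
\end{equation}
Since $e^{i\Phi_0}U=(U^2/2)'+\lambda U^2$, integration by parts shows that the integral of $\varphi e^{i\Phi_0}U_\pm$ over one period is $O(h^2)$. Shifting by a period multiplies this integral by $e^{2i\delta T}$. The integral over $n$ periods is therefore $O(h^2/|\sin\delta T|)$, which is at most $C_\beta h^2$ because $\rho_0$ is away from $\cE$.

Finally, by Lemma \ref{l:response} and $\alpha_++\alpha_-=1$, the terms with $W_\pm$ in Equation \eqref{eq:main} have mean
\[
-\frac{q\eta^2}{2\Omega R_0}\left[\gamma_2+\gamma_1\cos2R_0\sum_\pm\alpha_\pm\re\csch\frac{\pi(\lambda_\pm+i\delta)}\Omega\right]+O(h^3L).
\]
As $1/R_0=h^2/\rho_0$, this proves Equation \eqref{eq:amp}.
\end{proof}

\section{Results}
The function $\Psi$ changes sign twice in each step of length $\pi$ wherever the interference term dominates, that is, when $\rho$ lies in the open set
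\[
\cS=\{\rho>0:|\cA(\rho)|<|\cB(\rho)|\}.
\]
We call a zero of $\Psi$ with $\Psi'<0$ a \emph{rung}. We first show that rungs trap solutions, then count them, and then check the assumptions in an example. Throughout, $\cP$ is a nonempty compact set of admissible initial phases on which $\zeta$ is constant, and $\Psi$ and $\cS$ are computed with this $\zeta$. For instance, $\cP$ may be any single admissible configuration.

\subsection{Existence and Stability of the Ladder}

\begin{theorem}\label{t:ladder}
Assume (A1)--(A4). Let $K\subset\cS\setminus\cE$ be a compact interval and let $\beta>0$ be small. There are a neighborhood $\cP'$ of $\cP$ and constants $\ve_0,C>0$ such that the following holds for $\ve<\ve_0$.

Consecutive rungs in $K/\sqrt\ve$ are $\pi+O(\sqrt\ve)$ apart. Let $R_*$ be one of them, and let $R_-<R_*<R_+$ be the adjacent zeros of $\Psi$. Every solution of System \eqref{eq:model} with initial phases in $\cP'$ and $R_-+\beta\le R(0)\le R_+-\beta$ satisfies
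\[
R_-<R(\tau)<R_+\quad\text{for all }\tau\ge0,\qquad |R(\tau)-R_*|\le\beta\quad\text{for all }\tau\ge C\ve^{-1/2}.
\]
\end{theorem}

\begin{proof}
Enlarge $K$ slightly within $\cS\setminus\cE$. At consecutive multiples of $\pi/2$, $\Psi$ takes the values $\cA\mp\cB$, which have opposite signs and are bounded away from zero. Also $\Psi'=2\cB\sin2R+O(\sqrt\ve)$, and at a zero $|\cB\sin2R|=(\cB^2-\cA^2)^{1/2}\ge c$. Hence there is exactly one zero between consecutive multiples of $\pi/2$, at a distance from them that is bounded below, and every second zero is a rung. The relation $\cos2R=\cA/\cB$ gives the spacing. Moreover, for some $c_1>0$ independent of $\ve$, we have $|\Psi|\ge4c_1$ at distance at least $\beta/4$ from the zeros.

By continuity of $\zeta$, choose a compact admissible neighborhood $\cP'$ on which $\Psi$ changes by at most $c_1$. Then choose $n$ large, and finally $\ve_0$ small, so that the right side of Equation \eqref{eq:amp} is at most $2c_1nT\sqrt\ve$.

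By Lemma \ref{l:relax}, $R$ changes by $O(hL)$ up to time $C_0L$, and by $O_n(h)$ within each later step of length $nT$. We may assume both changes are less than $\beta/8$. Consider a step that starts with $R\in[R_-+\beta/2,R_+-\beta/2]$. If $|R-R_*|\ge\beta/4$, Proposition \ref{p:amp} shows that the step moves $R$ toward $R_*$ by at least $c_1nT\sqrt\ve$, without reaching it. Otherwise the step ends with $|R-R_*|<\beta/2$. By induction $R$ never leaves $(R_-,R_+)$, so the condition $\rho\in K$ never fails. After $O(\ve^{-1/2})$ steps, every step starts with $|R-R_*|<\beta/2$, which gives the last claim.
\end{proof}

Each rung therefore captures an open set of initial conditions, and different rungs have disjoint limit sets. All rungs are reached from the same initial phases, by changing only $s(0)$. For $N\ge4$ they thus coexist on a single leaf, so the ladder is separate from the familiar continuum of leaves. For $N=2$, for $N=3$ and in the mass model, the leaf is open in the phase space.

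The rungs are also attractors in the usual topological sense. Take $\cP$ to be the part of one leaf where $\cD\le d_0$. By Theorem \ref{t:ladder} and Lemma \ref{l:relax}, the compact set of states with phases in $\cP$ and $|R-R_*|\le2\beta$ is carried into its own interior, relative to the leaf, at all large times. Here we use the variables $(u,Z)$, which are continuous across spikes.

\subsection{The Number of Rungs}
For a compact interval $K\subset(0,\infty)$, consider all solutions with initial phases in $\cP$ and $\rho(\tau)\in K$ for every $\tau\ge0$. Let $\cN_\ve(K)$ be the number of cells $[\pi j,\pi(j+1))$, $j\in\mathbb Z$, that contain $\limsup_{\tau\to\infty}R(\tau)$ for at least one such solution.

\begin{theorem}\label{t:count}
Assume (A1)--(A4). Then
\[
\lim_{\ve\to0}\sqrt\ve\,\cN_\ve(K)=\frac{|\cS\cap K|}{\pi},
\]
where $|\cdot|$ is length. The set $\cS$ contains every zero of $\cA$ outside $\cE$. In particular:
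\begin{itemize}
\item[(a)] $\cS\neq\emptyset$ for all $\sigma$ in a nonempty open set. In the finite network, this set can be chosen independently of $N$ and $\cP$.
\item[(b)] If $\ell\ne0$, then for all sufficiently large $\sigma/\ell$ outside a discrete set, $\cS$ contains a point with $\rho^2=\sigma/\ell+O(1/|\sigma|)$. This point is close to the mean-field cycle $\rho^2=\sigma/\ell$.
\end{itemize}
\end{theorem}

\begin{proof}
For $v_1>0$,
\[
\re\csch(v_1+iv_2)=\frac{\sinh v_1\cos v_2}{|\sinh(v_1+iv_2)|^2}.
\]
Since $\gamma_1\ne0$, the function $\cB$ vanishes exactly when $2\kappa\rho^2/\Omega$ is an odd integer. So every zero of $\cA$ outside $\cE$ lies in $\cS$. The equation $\cA(\rho)=0$ reads
\[
\sigma=\ell\rho^2+\frac{q\eta^2\gamma_2}{2\Omega\rho^2},
\]
which gives (b). It also gives (a), unless $\ell=\gamma_2=0$. In that case $\cA=\sigma\rho$, while $|\cB|\to\infty$ as $\rho\to0$, so $\cS\ne\emptyset$ for every $\sigma$.

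For the lower bound on $\cN_\ve$, apply Theorem \ref{t:ladder} to finitely many disjoint compact intervals that lie in the interior of $(\cS\cap K)\setminus\cE$ and nearly exhaust its length. Each cell there contains a rung at a distance from its endpoints that is bounded below. For small $\beta$, each such cell is counted.

For the upper bound, note that $\rho\cA$ is a polynomial, whereas $\rho\cB$ is a nonzero analytic function with infinitely many zeros. Hence $|\cA|=|\cB|$ at only finitely many points of $K$. It now suffices to show that, for each $\beta>0$ and small $\ve$, the number $R_\infty=\limsup R$ has $\sqrt\ve R_\infty$ within $2\beta$ of $\{|\cA|\le|\cB|\}\cup\cE$.

Suppose it does not. Then $\Psi$ has one sign on $[R_\infty-1,R_\infty+1]$, and $|\Psi|$ is bounded below there by a positive constant depending on $\beta$. By Proposition \ref{p:amp} with $n$ large, every late step of length $nT$ that starts in this interval moves $R$ by at least $c\sqrt\ve$ in one fixed direction. Take $\tau_j\to\infty$ with $R(\tau_j)\to R_\infty$. For large $j$, the steps starting at $\tau_j-nT$ and at $\tau_j$ are both of this kind, by Lemma \ref{l:relax}. So one of $R(\tau_j\pm nT)$ is at least $R(\tau_j)+c\sqrt\ve$. This contradicts the definition of $R_\infty$.
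\end{proof}

Part (b) includes $\ell<0$. In that case the only small cycle of the mean field is repelling, yet the network has of order $\ve^{-1/2}$ stable amplitude levels near it.

\subsection{An Example}
The Hopf example in Figure 5A of \cite{park} has $a^x=0.5$, $b^x=7$, $c^x=6.5$, $a^y=1.1$, $b^y=25$, $c^y=25.1$ and $\mu^x=1$. Then $s^*=1$, $\mu_H=5.42$, and
\[
p=3.5,\qquad q=3.25/5.42,\qquad r=12.5,\qquad m=12.55/5.42,\qquad \Omega^2\approx1.245.
\]
Appendix \ref{a:const} gives $\gamma_1\approx10.6$ and $\kappa_0\approx-1.95$, where $\kappa_0$ has the sign of $\kappa$. Both theorems therefore apply to this network for every $N\ge2$. They apply to its mass model when $\Delta^x\geq0$ and $0<\Delta^y<25.1/(4\pi\cdot5.42)$.

The interference is weak for these parameters, because the excitatory population nearly forgets one crossing before the next. For $N=3$, the sum in $\cB$ is at most $\csch(\pi p/2\Omega)\approx0.015$ in modulus. One should therefore expect many rungs only at quite small $\ve$. The sum is larger when $p/\Omega$ is smaller.

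\section{Discussion}
We have shown that, under (A1)--(A4) and for suitable $\sigma$, the number of stable slow rhythms of the network is unbounded as $\ve\to0$. The rungs have a simple meaning. During half of a slow cycle, one population gains a phase of about $2R$ on the other, and it gives this back during the second half. Moving up one rung adds one full firing cycle to the excursion. There is no conflict with averaging, which controls times $t$ of order $1/\ve$. The ladder forms over times of order $\ve^{-3/2}$.

Several ingredients come from earlier studies. The model, the equal-rate assumption and the sawtooth correction are those of Park and Ermentrout \cite{park}, who build on Rubin et al.\ \cite{rubin}. Their simulations with an oscillating mean field show inhibitory synchrony and excitatory asynchrony, in agreement with Lemma \ref{l:relax}. Their derivation is for oscillations of size $O(\ve)$ and treats the mean field as an external input. Frankel and Kiemel \cite{frankel} and Izhikevich and Hoppensteadt \cite{izhikevich} showed that, near an equilibrium of slowly coupled oscillators, the phases and the slow variables evolve together. Lemma \ref{l:nf} is a reduction of that kind, valid in a fixed neighborhood of the equilibrium.

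Ladders of amplitudes are known in other settings. They occur in oscillators whose damping is periodic in the velocity \cite{hochstadt,rychkov}, and are now studied under the name megastability \cite{lopez}. The closest precedent is the optomechanical system of Marquardt et al.\ \cite{marquardt}, analyzed there by power balance and simulation. Their laser, cavity field and mirror correspond to our inhibitory rhythm, excitatory order parameter and slow synaptic oscillation. Our contribution is to find this structure in the spiking network, to prove trapping for all time, and to obtain the asymptotic count. Wang et al.\ \cite{wang} report a different quantization, of the mean frequency difference, for phase oscillators with adaptive delayed coupling.

Coexisting rhythms have also been found in quadratic integrate-and-fire networks and their mass models, for example with sparse inhibition \cite{bi}, with adaptation \cite{ferrara}, and with two classes of inhibitory cells \cite{sarkar}. These studies exhibit a few attractors by simulation and numerical continuation. We know of no earlier proof that the number of attractors of the plain excitatory-inhibitory mass model is unbounded, or that the number of slow rhythms of a theta network of fixed size is unbounded near a Hopf point.

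The results have limits. They are asymptotic, and $\ve_0$ is not explicit and may depend on $N$ and the initial phases. We have not simulated the ladder. We control the amplitude on each rung, but we do not decide whether the motion there is periodic, quasiperiodic or chaotic. Theorem \ref{t:count} therefore counts amplitude levels, and gives only a lower bound for the number of attractors. We do not treat amplitudes much smaller than $\sqrt\ve$, or finite networks with heterogeneity of order $\ve$. Conductance-based neurons are a natural next case. Their excitatory population need not become incoherent, and the linear response in Proposition \ref{p:amp} would then have to be replaced.

\appendix
\section{Derivation of the Averaged Equations}\label{a:nf}
We prove Lemma \ref{l:nf}. For fixed $V_j^k$, the function $f_j^k$ is smooth in $u$ with a uniformly bounded derivative. So Equation \eqref{eq:coords} determines $u$ by contraction when $\ve$ is small. At a spike, $f_j^k$ jumps from $-1/2$ to $1/2$ and $s^k$ jumps by $\ve/(N\mu^k)$, so $u$ is continuous.

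Let $g^k=\sum_lA_{kl}(u)f^l$. Because $I^k$ is affine, $I^k(s)=(\omega^k)^2+2\ve\omega^kg^k$ exactly. Omitting indices, we find
\begin{equation}\label{eq:exactZ}
Z'=\frac{2\pi i\omega}\ve Z+\left(\frac{\pi\Delta}{2\omega}-i\pi g\right)(1-Z)^2-\frac{\omega'}{2\omega}(1-Z^2).
\end{equation}
Between spikes $f'=\pi^{-1}\im[Z'/(1-Z)]$. Also $2\omega\re[Z/(1-Z)]=\im V-\omega$. In both models this gives
\begin{equation}\label{eq:exactu}
\mu^k(u^k)'=-u^k+\omega^k+\ve\left[-\frac{f^k}{\mu^k}+(1-\re Z^k)g^k+\frac{\pi\Delta^k+(\omega^k)'}{2\pi\omega^k}\im Z^k\right].
\end{equation}
Since $(\omega^k)'=\nabla\omega^k\cdot u'$, this is a linear system for $u'$ with matrix $M+O(\ve)$. Hence $u'=M^{-1}(\omega-u)+O(\ve)$. Within the errors of the lemma, we may replace $\omega'$ by a smooth function of $u$.

It remains to average over the fast rotation $Z_j^l\mapsto e^{2\pi i\omega^lt}Z_j^l$. Let $\partial$ be the derivative along this rotation at fixed $u$. Write $Z^{[n]}=Z^n$ for $n>0$ and $Z^{[n]}=\bar Z^{|n|}$ for $n<0$, so that
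\[
f_j^l=\sum_{n\ne0}\frac{(Z_j^l)^{[n]}}{2\pi in}.
\]
Up to smooth factors depending on $u$, and taking real parts, the perturbation terms in Equations \eqref{eq:exactZ} and \eqref{eq:exactu} are $(Z_{j'}^k)^{n_1}$ and $(Z_{j'}^k)^{n_1}f_j^l$. Put $n_0=1$ for Equation \eqref{eq:exactZ} and $n_0=0$ for Equation \eqref{eq:exactu}. In every term $|n_1-n_0|\le1$. For a term of the second type, define
\[
P=(Z_{j'}^k)^{n_1}\sum_{n\ne0,\ n\ne n_0-n_1}\frac{-(Z_j^l)^{[n]}}{4\pi^2n\,[n\omega^l+(n_1-n_0)\omega^k]}.
\]
Near $u^*$ we have $3/4\le\omega^x/\omega^y\le4/3$, so the bracket is at least $c|n|$ in modulus. The coefficients are $-1/(4\pi^2n^2\omega^l)+O(|n|^{-3})$, and their $u$-derivatives are $O(n^{-2})$. On the circle the sum is thus a multiple of the primitive of the sawtooth plus a $C^1$ function. So $P$ is Lipschitz, and is $C^1$ away from spikes. In the mass model it is smooth on compact subsets of the disc.

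By construction, $(\partial-2\pi in_0\omega^k)P$ is the given term minus its harmonic with $n+n_1=n_0$. A term of the first type with $n_1\ne n_0$ is treated in the same way, with $P=(Z^k_{j'})^{n_1}/[2\pi i(n_1-n_0)\omega^k]$. Along solutions $\ve P'=\partial P+O(\ve)$. Subtracting the corresponding multiples of $\ve P$ from $Z_j^k$, and of $\ve^2P$ from $u^k$, therefore removes all harmonics except those of total degree $n_0$, with errors $O(\ve)$ and $O(\ve^2)$ respectively. The correction to $u$ changes $\omega(u)/\ve$ by only $O(\ve)$.

The terms of degree one in Equation \eqref{eq:exactZ} are $-(\pi\Delta/\omega)Z+\frac12(Z^2\bar H-H)$. The term of degree zero in the bracket of Equation \eqref{eq:exactu} is $-\im(H^k\overline{Z^k})/(2\pi)$. It equals $-A_{xy}Q/(2\pi)$ for $k=x$ and $A_{yx}Q/(2\pi)$ for $k=y$. This proves Equations \eqref{eq:nfu} and \eqref{eq:nfZ}. \qed

\section{Oscillatory Integrals}\label{a:osc}
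\begin{proof}[Proof of Lemma \ref{l:sp}]
By subdivision and symmetry we may take $I\subset[0,T/4]$. Let $\Gamma(\tau)=\int_\tau^{T/4}e^{iR\cos\Omega v}dv$. The van der Corput estimates and the stationary phase formula \cite[Chapter VIII]{stein} give
\[
|\Gamma(\tau)|\le C\min\{R^{-1/2},(R\tau)^{-1}\},\qquad \Gamma(0)=\tfrac12S_0+O(R^{-1}).
\]
In particular $\int_0^{T/4}|\Gamma|=O(h^2L)$. Both claims follow from $\int e^{iR\cos\Omega\tau}F=-[\Gamma F]+\int\Gamma F'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:response}]
Applying Equation \eqref{eq:vdc} on each past period and summing gives $U=O(h)$. A shift by $T$ multiplies both $U$ and $e^{i\Phi_0}$ by $e^{i\delta T}$, so $W$ is periodic. It satisfies
\[
W'=1-(\lambda+i\psi')W+iR\Omega\,W\sin\Omega\tau.
\]
The mean of this equation over a period gives Equation \eqref{eq:Wsin}.

For Equation \eqref{eq:Wcos}, let $I_j$ be the interval of length $T/2$ centered at $jT/2$. On $I_j$ define $F$ by
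\[
W(\tau)=e^{-iR\cos\Omega\tau}\int_{jT/2}^\tau e^{iR\cos\Omega v}dv+e^{-iR\cos\Omega\tau}F(\tau).
\]
The first term is odd about $jT/2$, so it contributes nothing to $\int_{I_j}W\cos\Omega\tau\,d\tau$. We have $F=O(h)$ and $F'=-(\lambda+i\psi')e^{-i\psi}U=O(h)$. The conjugate of Equation \eqref{eq:sp}, applied to both halves of $I_j$, gives
\[
\int_{I_j}W\cos\Omega\tau\,d\tau=(-1)^j\bar S_jF(jT/2)+O(h^3L).
\]
At $jT/2$ we have $F=e^{-i\psi}U$. Applying Equation \eqref{eq:sp} to each past quarter period gives
\[
F(jT/2)=\tfrac12S_j+\sum_{n\ge1}\chi^nS_{j-n}+O(h^2L),\qquad \chi=e^{-(\lambda+i\delta)T/2}.
\]
Add the results for $j=0$ and $j=1$. Since $S_1=\bar S_0$ and $S_{j+2}=S_j$, only odd $n$ survive, and the sum is
\[
\frac{\chi}{1-\chi^2}\left(\bar S_0^2-S_0^2\right)+O(h^3L)=\frac{iT\cos2R}{R\Omega}\csch\frac{(\lambda+i\delta)T}2+O(h^3L).\qedhere
\]
\end{proof}

\section{The Nondegeneracy Constants}\label{a:const}
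Put $D_x=1/\mu^x$, $D_y=1/\mu_H$ and $w=p-D_x=m+D_y$. Then
\[
J=\begin{pmatrix}w&-q\\r&-w\end{pmatrix},\qquad \Omega^2=qr-w^2,\qquad J^{-1}=-J/\Omega^2,
\]
and the definition of $\gamma$ gives
\[
\gamma_1=\frac{q(r-p)(r-w)-r(q-m)(q-w)}{\Omega^2},\qquad \gamma_2=\frac{pq+rm-2qr}{\Omega}.
\]

To find $\kappa$, assume $\gamma_1\ne0$, set $\mu^y=\mu_H$ and $v=M(u-u^*)$, and write $A=A(u^*)$. The mean field is
\[
v'=\omega(u)-u=Jv-\frac{(Av)^2}{2s^*}+O(|v|^3),
\]
where the square is taken in each component. Let $\langle\cdot\rangle$ be the mean over a circle of constant $|\xi|$. The normal form gives $\langle v'\rangle=O(|\xi|^3)$. Up to such errors,
\[
\frac{\kappa|\xi|^2}{2\pi}=\langle\omega^y-\omega^x\rangle=\langle u^y-u^x\rangle=\frac1{2s^*}(-D_x,D_y)\,J^{-1}\langle(Av)^2\rangle.
\]
To leading order $\Sigma=\langle vv^{\mathsf T}\rangle$ solves $J\Sigma+\Sigma J^{\mathsf T}=0$, so it is a positive multiple of $\left(\begin{smallmatrix}q&w\\w&r\end{smallmatrix}\right)$. Hence $\langle(Av)^2\rangle$ is a positive multiple of $\big(q(D_x^2+\Omega^2),\,r(D_y^2+\Omega^2)\big)^{\mathsf T}$, and $\kappa$ is a positive multiple of
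\[
\kappa_0=q(D_x^2+\Omega^2)(wD_x-rD_y)+r(D_y^2+\Omega^2)(wD_y-qD_x).
\]
Assumption (A3) is the condition $\gamma_1\kappa_0\ne0$.

\end{document}
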